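# A Short Proof of the Center Manifold Structure Near a Milnor-Like Attractor of a Three-Layer Perceptron

Claude

*Autonomous unpublished manuscript*

Duplicating a hidden unit of a three-layer perceptron turns a minimizer of the loss into a line of critical points. Tsutsui (2020) proved that the gradient flow has a center manifold at each of the two points of this line where an output weight vanishes, and he identified the fast and slow parameters. His proof computes the linearized flow entry by entry and locates its spectrum through a Hessian computed in a second coordinate system. We give a proof that needs neither computation. One block of the gradient vanishes both on a hyperplane and on a line crossing it, and this reduces the linearization to that of a network with a single hidden unit. The argument also covers the multilayer version of the theorem.

## 1 Introduction

A three-layer perceptron with $d$ hidden units and one output is the function

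$$
f_{(d)}(\boldsymbol x;\boldsymbol\theta)=\sum_{i=1}^d v_i\,\varphi(\boldsymbol w_i\cdot\boldsymbol x),\qquad \boldsymbol\theta=(\boldsymbol w_1,\dots,\boldsymbol w_d,v_1,\dots,v_d). \tag{1.1}
$$

Here $\varphi$ is the activation function, $\boldsymbol x=(1,x_1,\dots,x_n)$ is the input, $\boldsymbol w_i\in\mathbb R^{n+1}$, and $v_i\in\mathbb R$. Given a loss $\ell(\boldsymbol x,y)$ and a distribution of inputs, learning is modeled by the gradient flow

$$
\dot{\boldsymbol\theta}=-\nabla L_{(d)}(\boldsymbol\theta),\qquad L_{(d)}(\boldsymbol\theta):=\mathbb E_{\boldsymbol x}\big[\ell(\boldsymbol x,f_{(d)}(\boldsymbol x;\boldsymbol\theta))\big]. \tag{1.2}
$$

We assume that $\varphi$ and $\ell(\boldsymbol x,\cdot)$ are differentiable, that the gradient may be taken under the expectation, and that $L_{(2)}$ is of class $C^{r+1}$ near the points considered, for some integer $r\ge1$.

Fukumizu and Amari (2000) showed that a minimizer of $L_{(1)}$ produces a line of critical points of $L_{(2)}$, which may be attractive in one part and repulsive in another. Wei, Zhang, Cousseau, Ozeki, and Amari (2008) and Amari, Ozeki, Karakida, Yoshida, and Okada (2018) studied learning near this line under the hypothesis that some of the parameters relax much faster than the others. Tsutsui (2020, theorem 2) justified the hypothesis at the two points where the parts meet, by giving coordinates in which the flow has a center manifold structure.

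That proof first computes the linearization along the whole line, in terms of four expectations involving second derivatives of $\ell$ or $\varphi$. It then takes the sign and rank of the Hessian from a separate calculation in another nonlinear coordinate system. A lemma on products of matrices and a rank count finish the argument.

Second-order formulas for a duplicated unit go back to Fukumizu and Amari (2000). They have been extended, again by explicit differentiation, by Petzka and Sminchisescu (2018), Fukumizu, Yamaguchi, Mototake, and Tanaka (2019), and Liu, Wu, and Wang (2019). Ding, Li, and Sun (2026) classify the resulting critical points into minima and saddles. Two other works are closer to our argument in spirit. Zhang, Zhang, Luo, and Xu (2021) relate the degeneracy of the Hessian to affine families of critical points. Sareen, Pedramfar, Kaba, Shakerinava, and Ravanbakhsh (2026) express the Hessian of the wider network as a pullback of that of the narrower one at minima of zero loss.

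Our aim is to prove Tsutsui's theorem without evaluating any second derivative of $\ell$ or $\varphi$. The key is lemma 1, a pullback identity that does not require zero loss. The identity itself can be read off from the known Hessian formula. What we contribute is a few-line proof of it and a direct passage from it to the theorem. The only result we quote is the classical existence theorem for center manifolds, which the original proof quotes as well.

Section 2 collects the elementary facts about the loss. Section 3 states and proves the theorem and extends it to more general models. Section 4 concludes.

## 2 Singular Region and Line of Critical Points

Two hidden units act as one when $\boldsymbol w_1=\boldsymbol w_2$ or when an output weight is zero. These are the overlap and elimination singularities of Wei et al. (2008), and we use both. In the first case, equation 1.1 gives

$$
L_{(2)}(\boldsymbol w,\boldsymbol w,v_1,v_2)=L_{(1)}(\boldsymbol w,v_1+v_2). \tag{2.1}
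$$

For the second, write $\partial\ell$ for $\partial\ell/\partial y$ evaluated at $(\boldsymbol x,f_{(d)}(\boldsymbol x;\boldsymbol\theta))$. The gradient is

$$
\frac{\partial L_{(d)}}{\partial\boldsymbol w_i}=v_i\,\mathbb E_{\boldsymbol x}\big[(\partial\ell)\,\varphi'(\boldsymbol w_i\cdot\boldsymbol x)\,\boldsymbol x\big],\qquad
\frac{\partial L_{(d)}}{\partial v_i}=\mathbb E_{\boldsymbol x}\big[(\partial\ell)\,\varphi(\boldsymbol w_i\cdot\boldsymbol x)\big]. \tag{2.2}
$$

In particular, $\partial L_{(2)}/\partial\boldsymbol w_2$ vanishes wherever $v_2=0$.

Fix a critical point $\boldsymbol\theta^*=(\boldsymbol w^*,v^*)$ of $L_{(1)}$ with $v^*\neq0$, and put

$$
\boldsymbol\theta_\lambda:=(\boldsymbol w^*,\boldsymbol w^*,\lambda v^*,(1-\lambda)v^*),\qquad\lambda\in\mathbb R.
$$

Every $\boldsymbol\theta_\lambda$ is a critical point of $L_{(2)}$ (Fukumizu & Amari, 2000). Indeed, $f_{(2)}(\boldsymbol x;\boldsymbol\theta_\lambda)=f_{(1)}(\boldsymbol x;\boldsymbol\theta^*)$, so at $\boldsymbol\theta_\lambda$ the two expressions in equation 2.2 equal

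$$
\frac{v_i}{v^*}\frac{\partial L_{(1)}}{\partial\boldsymbol w}(\boldsymbol\theta^*)=\boldsymbol 0
\qquad\text{and}\qquad
\frac{\partial L_{(1)}}{\partial v}(\boldsymbol\theta^*)=0.
$$

The line $\{\boldsymbol\theta_\lambda\}$ is called a *Milnor-like attractor* when it has both attractive and repulsive parts. We do not need to assume that it does.

## 3 Center Manifold Structure

**3.1 Existence of Center Manifolds.** We use the following classical result.

**Proposition 1** (Carr, 1981, for $r=2$; Vanderbauwhede, 1989, and Perko, 2001, section 2.12, for $r\ge1$). *Consider the system*

$$
\dot{\boldsymbol q}=A\boldsymbol q+\boldsymbol F(\boldsymbol q,\boldsymbol p),\qquad
\dot{\boldsymbol p}=B\boldsymbol p+\boldsymbol G(\boldsymbol q,\boldsymbol p), \tag{3.1}
$$

*where $\boldsymbol F$ and $\boldsymbol G$ are $C^r$ maps whose values and first derivatives are zero at the origin. Suppose that the spectrum of $A$ lies on the imaginary axis and that of $B$ in the open left half-plane. Then there is a $C^r$ map $\boldsymbol h$, defined near $\boldsymbol q=\boldsymbol 0$, with $\boldsymbol h(\boldsymbol 0)=\boldsymbol 0$ and $\boldsymbol h'(\boldsymbol 0)=O$, whose graph $\boldsymbol p=\boldsymbol h(\boldsymbol q)$ is locally invariant.*

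This graph is a *center manifold*. A system satisfying the hypotheses is said to have a *center manifold structure*, with fast parameter $\boldsymbol p$ and slow parameter $\boldsymbol q$.

**3.2 Main Result.** Tsutsui's coordinates $\boldsymbol\xi=(\boldsymbol w,v,\boldsymbol u,z)$ are

$$
\begin{aligned}
\boldsymbol w&=\boldsymbol w^*+\frac{v_1(\boldsymbol w_1-\boldsymbol w^*)+v_2(\boldsymbol w_2-\boldsymbol w^*)}{v^*}, &\qquad v&=v_1+v_2,\\
\boldsymbol u&=\frac{v_2(\boldsymbol w_1-\boldsymbol w^*)-v_1(\boldsymbol w_2-\boldsymbol w^*)}{v^*}, & z&=v_1-v_2.
\end{aligned} \tag{3.2}
$$

We center them at $\boldsymbol\theta_\lambda$ by setting

$$
\boldsymbol p:=(\boldsymbol w-\boldsymbol w^*,\,v-v^*),\qquad \boldsymbol q:=(\boldsymbol u,\,z-(2\lambda-1)v^*).
$$

Let $K$ be the Hessian of $L_{(1)}$ at $\boldsymbol\theta^*$, and let $M:=\operatorname{diag}(1,\dots,1,2)$, with the entry $2$ in the position of $v$.

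**Theorem 1** (Tsutsui, 2020). *Let $\boldsymbol\theta^*$ be a local minimizer of $L_{(1)}$ with $v^*\ne0$ and $K$ positive definite, and let $\lambda\in\{0,1\}$.*

*(a) Around $\boldsymbol\theta_\lambda$, the gradient flow of $L_{(2)}$ has the form of equation 3.1 with $A=O$ and $B=-MK$, and every eigenvalue of $B$ is negative. Thus it has a center manifold structure with $(\boldsymbol w,v)$ fast and $(\boldsymbol u,z)$ slow, and a $C^r$ center manifold $\boldsymbol p=\boldsymbol h(\boldsymbol q)$.*

*(b) The parameters $(\boldsymbol w,v)$ converge to this manifold exponentially fast. Precisely, let $\kappa$ be the least eigenvalue of $K$ and let $0<\gamma<\kappa$. Then $\boldsymbol\theta_\lambda$ has a neighborhood $U$ such that every solution lying in $U$ during $[0,t]$ satisfies*

$$
\|\boldsymbol p(t)-\boldsymbol h(\boldsymbol q(t))\|\le\sqrt2\,e^{-\gamma t}\,\|\boldsymbol p(0)-\boldsymbol h(\boldsymbol q(0))\|. \tag{3.3}
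$$

Part a is what the original proof establishes, and exponential convergence is expressed there by the negative spectrum of $B$. Part b turns this into an explicit estimate and is proved in section 3.3. Part a rests on the following lemma.

**Lemma 1.** *The functions $L_{(2)}(\boldsymbol\theta)$ and $\tilde L(\boldsymbol\theta):=L_{(1)}(\boldsymbol w_1,v_1+v_2)$ have the same Hessian at $\boldsymbol\theta_1=(\boldsymbol w^*,\boldsymbol w^*,v^*,0)$.*

**Proof.** By section 2, the map $\partial L_{(2)}/\partial\boldsymbol w_2$ vanishes on the hyperplane $\{v_2=0\}$ and on the line $\{\boldsymbol\theta_\lambda\}$. Both pass through $\boldsymbol\theta_1$, and their directions span the parameter space because $v^*\neq0$. The derivative of this map at $\boldsymbol\theta_1$ is therefore zero. That is, the $\boldsymbol w_2$-rows of the Hessian of $L_{(2)}$ vanish, and by symmetry so do the $\boldsymbol w_2$-columns. The same holds for $\tilde L$, which does not involve $\boldsymbol w_2$.

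Hence neither Hessian quadratic form changes when we replace the $\boldsymbol w_2$-component of its argument by the $\boldsymbol w_1$-component. It thus suffices to compare the two forms on the subspace $\{\boldsymbol w_1=\boldsymbol w_2\}$. This subspace contains $\boldsymbol\theta_1$, and on it $L_{(2)}=\tilde L$ by equation 2.1. □

**Proof of Theorem 1a.** Exchanging the two hidden units preserves the flow, interchanges $\boldsymbol\theta_0$ and $\boldsymbol\theta_1$, and sends $(\boldsymbol w,v,\boldsymbol u,z)$ to $(\boldsymbol w,v,-\boldsymbol u,-z)$. We may therefore take $\lambda=1$.

At $\boldsymbol\theta_1$ we have $\boldsymbol w_i=\boldsymbol w^*$ and $(v_1,v_2)=(v^*,0)$. So $\boldsymbol\xi$ agrees there to first order with the affine coordinates

$$
\tilde{\boldsymbol\xi}:=(\boldsymbol w_1,\ v_1+v_2,\ \boldsymbol w^*-\boldsymbol w_2,\ v_1-v_2).
$$

In particular, $\boldsymbol\xi$ is a smooth local coordinate system, and the vector field is $C^r$ in it.

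At a critical point with Hessian $S$, a gradient flow has the linearization $-JSJ^{-1}$ in any coordinates whose Jacobian there is $J$. By lemma 1, we may thus compute the linearization with $\tilde L$ and $\tilde{\boldsymbol\xi}$ in place of $L_{(2)}$ and $\boldsymbol\xi$. The gradient flow of $\tilde L$ is

$$
\dot{\boldsymbol w}_1=-\frac{\partial L_{(1)}}{\partial\boldsymbol w},\qquad
\dot{\boldsymbol w}_2=\boldsymbol 0,\qquad
\dot v_1=\dot v_2=-\frac{\partial L_{(1)}}{\partial v}.
$$

It keeps $\boldsymbol w_2$ and $v_1-v_2$ constant and moves $(\boldsymbol w_1,v_1+v_2)$ with velocity $-M\nabla L_{(1)}(\boldsymbol w_1,v_1+v_2)$. The linearization is therefore

$$
\dot{\boldsymbol q}=\boldsymbol 0,\qquad\dot{\boldsymbol p}=-MK\boldsymbol p. \tag{3.4}
$$

The matrix $MK=M^{1/2}(M^{1/2}KM^{1/2})M^{-1/2}$ is similar to a positive definite matrix, so its eigenvalues are positive. Proposition 1 now gives $\boldsymbol h$. □

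The similarity in the last step is standard and also appears in the original proof.

We add two remarks on the hypotheses. First, Tsutsui applies the center manifold theorem for $C^2$ vector fields, which is the case $r=2$ here. Second, he calls $\boldsymbol\theta^*$ a strict local minimizer, and his appendix uses this to mean that $K$ is positive definite. That reading is necessary. Equation 3.4 was derived with no condition on $K$, and by the similarity above, $-MK$ has negative spectrum if and only if $K$ is positive definite.

**3.3 Rate of Convergence.** Exponential attraction is a standard property of center manifolds (see Carr, 1981, chap. 2). We include the argument for completeness. It does not require the equilibrium to be stable.

**Proof of Theorem 1b.** Put $\boldsymbol\eta:=\boldsymbol p-\boldsymbol h(\boldsymbol q)$ and $\boldsymbol N(\boldsymbol q,\boldsymbol p):=\boldsymbol G(\boldsymbol q,\boldsymbol p)-\boldsymbol h'(\boldsymbol q)\boldsymbol F(\boldsymbol q,\boldsymbol p)$. Then $\dot{\boldsymbol\eta}=-MK\boldsymbol p+\boldsymbol N(\boldsymbol q,\boldsymbol p)$. By invariance, the right-hand side is zero when $\boldsymbol p=\boldsymbol h(\boldsymbol q)$. Subtracting this identity gives

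$$
\dot{\boldsymbol\eta}=-MK\boldsymbol\eta+\boldsymbol N(\boldsymbol q,\boldsymbol p)-\boldsymbol N(\boldsymbol q,\boldsymbol h(\boldsymbol q)).
$$

The derivative $\partial\boldsymbol N/\partial\boldsymbol p$ is continuous and vanishes at the origin, and $\boldsymbol h(\boldsymbol q)=o(\|\boldsymbol q\|)$. For small $\rho>0$, we therefore have $\|\partial\boldsymbol N/\partial\boldsymbol p\|\le\kappa-\gamma$ and $\|\boldsymbol h(\boldsymbol q)\|<\rho$ on the convex set $U:=\{\|\boldsymbol q\|<\rho,\ \|\boldsymbol p\|<\rho\}$.

Let $V:=\boldsymbol\eta^TM^{-1}\boldsymbol\eta$, so that $V\le\|\boldsymbol\eta\|^2\le2V$. In $U$, the mean value inequality and $\|M^{-1}\|=1$ give

$$
\dot V\le-2\boldsymbol\eta^TK\boldsymbol\eta+2(\kappa-\gamma)\|\boldsymbol\eta\|^2\le-2\gamma\|\boldsymbol\eta\|^2\le-2\gamma V.
$$

Hence $\|\boldsymbol\eta(t)\|^2\le2V(t)\le2e^{-2\gamma t}\|\boldsymbol\eta(0)\|^2$, which is equation 3.3. □

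**3.4 Wider and Deeper Models.** Tsutsui (2020, section 3.4) also states the theorem for the model

$$
f(\boldsymbol x;\boldsymbol\theta)=g(\boldsymbol x;\boldsymbol\tau)+v_1\phi(\boldsymbol x;\boldsymbol w_1,\boldsymbol\tau)+v_2\phi(\boldsymbol x;\boldsymbol w_2,\boldsymbol\tau). \tag{3.5}
$$

This includes scalar-output perceptrons of any width and depth with two distinguished units in the last hidden layer, where $\boldsymbol\tau$ collects the remaining weights.

Let $L_{(2)}$ be the averaged loss of this model and $L_{(1)}(\boldsymbol w,v,\boldsymbol\tau)$ that of $g+v\phi$, with the same regularity as before. Let $(\boldsymbol w^*,v^*,\boldsymbol\tau^*)$ be a local minimizer of $L_{(1)}$ with $v^*\neq0$ and positive definite Hessian $K$. Append $\boldsymbol\tau^*$ to $\boldsymbol\theta_\lambda$, append $\boldsymbol\tau-\boldsymbol\tau^*$ to $\boldsymbol p$, and append an identity block to $M$.

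The loss is still symmetric in the two units, and equation 2.1 holds for every $\boldsymbol\tau$. Equation 2.2 holds with $\phi$ and $\partial\phi/\partial\boldsymbol w$ in place of $\varphi$ and $\varphi'\boldsymbol x$. Each $\boldsymbol\theta_\lambda$ is still critical, since the one new condition, $\partial L_{(2)}/\partial\boldsymbol\tau=\boldsymbol 0$, follows by differentiating equation 2.1 in $\boldsymbol\tau$.

The proofs above used nothing else about the model. They apply with $\tilde L:=L_{(1)}(\boldsymbol w_1,v_1+v_2,\boldsymbol\tau)$, whose gradient flow has the additional equation $\dot{\boldsymbol\tau}=-\partial L_{(1)}/\partial\boldsymbol\tau$. Theorem 1 therefore holds for this model, with $(\boldsymbol w,v,\boldsymbol\tau)$ fast and $(\boldsymbol u,z)$ slow.

## 4 Conclusion

We have proved the center manifold structure at $\boldsymbol\theta_0$ and $\boldsymbol\theta_1$ from three elementary facts: equal units merge, a unit with zero output weight receives no gradient in its input weights, and duplication preserves critical points. Together they show that at these two points the loss agrees to second order with the loss of a single unit. The block structure and the spectrum of the linearization follow at once.

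The proof also shows why these two points are special. They are the only points where the line of critical points crosses a hyperplane $\{v_i=0\}$. Finally, equation 3.2 entered only through its first-order part, so the theorem holds in any smooth coordinates that share that part, including the affine coordinates $\tilde{\boldsymbol\xi}$ at $\boldsymbol\theta_1$.
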